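\documentclass[acmsmall,nonacm]{acmart}

\usepackage{amsmath,bussproofs}
\usepackage[all]{xy}

\newcommand{\Kt}{\mathsf{Kt}}
\newcommand{\SKT}{\mathsf{SKT}}
\newcommand{\DKT}{\mathsf{DKT}}
\newcommand{\LKt}{\mathsf{G3Kt}}
\newcommand{\GP}{\mathit{GP}}
\newcommand{\Nest}[1]{\mathit{NestSt}(#1)}
\newcommand{\Lab}[1]{\mathit{LabSt}(#1)}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\der}{\mathcal{D}}
\newcommand{\toL}{\mathfrak{L}}
\newcommand{\toN}{\mathfrak{N}}
\newcommand{\nst}{{\star}}
\newcommand{\cst}{{\bar{\star}}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\bx}[1]{{[#1]}}
\newcommand{\gives}{\rightsquigarrow}
\newcommand{\id}{(\mathsf{id})}
\newcommand{\wk}{(\mathsf{w})}
\newcommand{\ctr}{(\mathsf{c})}
\newcommand{\res}{(\mathsf{r})}
\newcommand{\gp}{(\mathsf{GP})}
\newcommand{\pth}{(\mathsf{Path})}
\newcommand{\boxr}{(\bx{\nst})}
\newcommand{\diar}{(\dia{\nst})}

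\AtEndPreamble{\newtheorem{remark}[theorem]{Remark}}

\begin{document}

\title[Direct Translations between Display and Labeled Proofs]{Direct Translations between Display and Labeled Proofs for Tense Logics with Path Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ciabattoni, Lyon, Ramanayake, and Tiu showed that display derivations for the tense logic $\Kt$ with general path axioms translate effectively into labeled derivations, and that for path axioms every labeled derivation of a polytree sequent translates back. Their converse translation passes through two auxiliary calculi and relies on rule permutations and cut-elimination. We give short, self-contained proofs of both theorems that use none of these tools and no admissibility results. The converse rests on one observation: each relational atom generated by the path rules corresponds to a derived structural rule of the display calculus. The resulting translation preserves the logical inferences of the labeled derivation one for one.
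\end{abstract}

\maketitle

\section{Introduction}

A logic may have analytic calculi in several formalisms, and it is natural to ask how their proofs are related. For tense logics, two prominent formalisms are the display calculus~\cite{Bel82,Kas94,Kra96} and the labeled calculus~\cite{Sim94,Neg05,Bor08}. The first manipulates trees of formulae by residuation, weakening, and contraction. The second manipulates graphs of formulae that describe parts of a Kripke model. Completeness tells us that the two prove the same theorems. An \emph{effective translation} gives more: it converts a proof in one calculus into a proof in the other by a procedure defined rule by rule.

We consider extensions of the minimal tense logic $\Kt$ by \emph{general path axioms}, which are implications between two strings of diamonds applied to the same formula. A \emph{path axiom} has exactly one diamond in its consequent. Building on~\cite{CiaLyoRam18}, Ciabattoni, Lyon, Ramanayake, and Tiu~\cite{CLRT21} proved the following about the cut-free display (or \emph{shallow nested}) calculus $\SKT$ and the cut-free labeled calculus $\LKt$, each extended with the structural rules for the axioms.
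\begin{description}
\item[Display to labeled:] For any set of general path axioms, every display derivation translates effectively into a labeled derivation.
\item[Labeled to display:] For any set of path axioms, every labeled derivation of a polytree sequent (in particular, of a single labeled formula) translates effectively into a display derivation.
\end{description}

The second result is the harder one. Read bottom-up, the labeled path rules create cycles, and a sequent with a cycle has no nested counterpart. The proof in~\cite{CLRT21} therefore has three stages. It introduces propagation rules and permutes the path rules out of the derivation. It then translates the result into a deep nested calculus $\DKT$. Finally it appeals to the translation of deep into shallow derivations due to Gor\'e, Postniece, and Tiu~\cite{GorPosTiu11}, which in turn invokes cut-elimination. The first result is proved from the admissibility of weakening and contraction in the labeled calculus.

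Later work has developed these ideas in other directions. The survey~\cite{Jungle} presents the converse translation for $\Kt$ itself and refers to~\cite{CLRT21} for path axioms. Lyon and Ostropolski-Nalewaja~\cite{LyoOst} generalize the elimination of structural rules by permutation to an abstract class of Horn rules. Closest in aim to this paper, Lyon~\cite{Lyo24} gives direct polynomial-time translations for all primitive tense logics, between display proofs and a special class of \emph{strict} labeled proofs. The theorem considered here concerns fewer logics, but it restricts only the end sequent of the labeled derivation.

We prove both results directly. For the converse, we leave the labeled derivation as it is and translate only a spanning polytree $T$ of each sequent, ignoring the atoms added by path rules. Let $T_x$ be the nested sequent obtained by reading $T$ from the label $x$. For every atom $Rxy$ between labels of $T$, ignored or not, the structural rules of the display calculus derive
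\[
\frac{T_x,\circ\{Z\}}{T_y,Z}
\]
for every $Z$ (Lemma~\ref{absorb}). To simulate a diamond inference along $Rxy$, we take for $Z$ \emph{a second copy of the whole sequent}, namely $T_y$, and then contract. This step replaces all three stages above. For the forward direction, we strengthen the induction hypothesis to apply to every labeled sequent that \emph{covers} the given nested sequent. Weakening, contraction, and the display rules then need no translation.

Several ingredients are borrowed. The polytree representation of Section~\ref{sec:polytrees} is that of~\cite{CiaLyoRam18,CLRT21}. Working with a tree together with its Horn closure goes back to Simpson~\cite{Sim94} and is the idea behind propagation rules. The base case of Lemma~\ref{absorb} is the derivation of the medial rules in~\cite[Sect.~3.2]{GorPosTiu11}, and inverses of path axioms come from the same paper. Covering adapts the Hintikka-style saturation conditions familiar from proof search (see, e.g.,~\cite{TiuIanGor12}). Our contribution is Lemma~\ref{absorb}, its use on a copy of the sequent, and the use of covering as the invariant of a translation.

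Section~\ref{sec:calculi} defines the calculi and Section~\ref{sec:polytrees} relates their sequents. Sections~\ref{sec:forward} and~\ref{sec:converse} prove the two theorems and can be read independently. Section~\ref{sec:conclusion} discusses the scope of the method. In the diagram below, $P$ is a set of path axioms, the dotted arrows show the converse route of~\cite{CLRT21}, and the solid arrows are the translations given here.
\[
\xymatrix@C=5em@R=3em{
\LKt+\Lab{P} \ar@{.>}[r] \ar@<1ex>[d]^{\text{Thm.~\ref{converse}}} & \LKt+\text{propagation rules} \ar@{.>}[d] \\
\SKT+\Nest{P} \ar@<1ex>[u]^{\text{Thm.~\ref{forward}}} & \DKT+\text{propagation rules} \ar@{.>}[l]
}
\]

\section{Nested and Labeled Calculi}\label{sec:calculi}

Formulae are in negation normal form:
\[
A ::= p \mid \overline{p} \mid A\land A \mid A\lor A \mid \square A \mid \Diamond A \mid \blacksquare A \mid \blacklozenge A .
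\]
To treat the two temporal directions together (cf.~\cite{TiuIanGor12}), let $\nst$ range over $\{\circ,\bullet\}$ and let $\cst$ be the other symbol. Put $\bx{\circ}=\square$, $\dia{\circ}=\Diamond$, $\bx{\bullet}=\blacksquare$, and $\dia{\bullet}=\blacklozenge$. For a possibly empty string $\Pi=\nst_1\cdots\nst_n$, put $\overline{\Pi}=\cst_n\cdots\cst_1$ and $\dia{\Pi}A=\dia{\nst_1}\cdots\dia{\nst_n}A$. We write $\varepsilon$ for the empty string and the empty sequent.

A \emph{general path axiom} has the form $\dia{\Pi}A\to\dia{\Sigma}A$. It is a \emph{path axiom} if $\Sigma$ has length one. Throughout, $\GP$ is an arbitrary set of general path axioms and $P$ an arbitrary set of path axioms. The calculi below are those of~\cite{CLRT21}, written in this notation.

\subsection{Shallow Nested (Display) Calculi}

A \emph{nested sequent} is a finite multiset of formulae and of \emph{nestings} $\nst\{Y\}$, where $Y$ is again a nested sequent. Comma denotes multiset union. We abbreviate $\nst_1\{\cdots\nst_n\{Y\}\cdots\}$ to $\Pi\{Y\}$, which is $Y$ when $\Pi=\varepsilon$.

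\begin{definition}[The Calculus $\SKT$~\cite{GorPosTiu11}]
The \emph{logical rules} are
\begin{gather*}
\frac{}{X,p,\overline{p}}\,\id \qquad
\frac{X,A,B}{X,A\lor B}\,(\lor) \qquad
\frac{X,A\qquad X,B}{X,A\land B}\,(\land) \\[1ex]
\frac{X,\nst\{A\}}{X,\bx{\nst}A}\,\boxr \qquad
\frac{X,\nst\{Y,A\},\dia{\nst}A}{X,\nst\{Y\},\dia{\nst}A}\,\diar
\end{gather*}
and the \emph{structural rules} are the first three rules below:
\[
\frac{X}{X,Y}\,\wk \qquad
\frac{X,Y,Y}{X,Y}\,\ctr \qquad
\frac{X,\nst\{Y\}}{\cst\{X\},Y}\,\res \qquad\qquad
\frac{X,\Sigma\{Y\}}{X,\Pi\{Y\}}\,\gp
\]
The set $\Nest{\GP}$ contains the structural rule $\gp$ for each axiom $\dia{\Pi}A\to\dia{\Sigma}A$ in $\GP$.
\end{definition}

The two forms of $\res$ are the \emph{display rules}. We write $X\gives Y$ if $Y$ can be derived from $X$ by structural rules, and $X\equiv Y$ if display rules suffice. An application of $\res$ is undone by another, so $\equiv$ is an equivalence relation. Iterating $\res$ gives
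\begin{equation}\label{eq:display}
X,\Pi\{Y\}\;\equiv\;\overline{\Pi}\{X\},Y .
\end{equation}

\subsection{Labeled Calculi}

A \emph{labeled sequent} $\Lambda=\R,\Gamma$ consists of a finite set $\R$ of \emph{atoms} $Rxy$ and a finite multiset $\Gamma$ of \emph{labeled formulae} $x:A$. Put $R_\circ xy=Rxy$ and $R_\bullet xy=Ryx$, so that $R_\nst xy$ and $R_\cst yx$ are the same atom. For $\Pi=\nst_1\cdots\nst_n$, a \emph{$\Pi$-walk from $x$ to $y$} is a sequence of atoms $R_{\nst_1}x_0x_1,\ldots,R_{\nst_n}x_{n-1}x_n$ with $x_0=x$ and $x_n=y$. Repetitions are allowed, and there is an $\varepsilon$-walk from $x$ to $y$ exactly when $x$ and $y$ are the same label.

\begin{definition}[The Calculus $\LKt$~\cite{Bor08,CiaLyoRam18}]
The \emph{logical rules} are
\begin{gather*}
\frac{}{\Lambda,x:p,x:\overline{p}}\,\id \qquad
\frac{\Lambda,x:A,x:B}{\Lambda,x:A\lor B}\,(\lor) \qquad
\frac{\Lambda,x:A\qquad \Lambda,x:B}{\Lambda,x:A\land B}\,(\land) \\[1ex]
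\frac{\Lambda,R_\nst xy,y:A}{\Lambda,x:\bx{\nst}A}\,\boxr \qquad
\frac{\Lambda,R_\nst xy,x:\dia{\nst}A,y:A}{\Lambda,R_\nst xy,x:\dia{\nst}A}\,\diar
\end{gather*}
where $y$ does not occur in the conclusion of $\boxr$. For each axiom $\dia{\Pi}A\to\dia{\Sigma}A$ in $\GP$, the set $\Lab{\GP}$ contains the \emph{structural rule}
\[
\frac{\Lambda,\R_\Sigma xy}{\Lambda}\,\gp \qquad\text{provided $\Lambda$ contains a $\Pi$-walk from $x$ to $y$.}
\]
Here $\R_\Sigma xy$ is a $\Sigma$-walk from $x$ to $y$ whose inner labels are distinct and fresh.
\end{definition}

When $\Sigma=\varepsilon\neq\Pi$, the expression $\R_\Sigma xy$ is instead the equation $x=y$. This case requires equality rules, for which~\cite{CLRT21} refers to~\cite{Neg05}. We use \emph{replacement}: bottom-up, a sequent containing $x=y$ and an atom or labeled formula $E$ may be extended by $E[x/y]$, the result of replacing $y$ by $x$. Remark~\ref{rem:equality} deals with a more restrictive formulation. Equations never arise for path axioms. In both calculi, $\gp$ is called $\pth$ when its axiom is a path axiom.

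\section{Nested Sequents and Labeled Polytrees}\label{sec:polytrees}

A nonempty labeled sequent is a \emph{polytree sequent} if its labels, joined by one undirected edge for each atom, form a tree. We recall the two translations of sequents from~\cite{CLRT21}.

\begin{definition}[The Translations $\toL$ and $\toN$]
For a nested sequent $X$, the labeled sequent $\toL_x(X)$ contains $x:A$ for each top-level formula $A$ of $X$, and $R_\nst xy,\toL_y(Y)$ for each top-level nesting $\nst\{Y\}$. A fresh label $y$ is used for each nesting.

For a polytree sequent $T$ with a label $x$, the nested sequent $\toN_x(T)$ contains $A$ for each $x:A$ in $T$, and $\nst\{\toN_y(T')\}$ for each atom $R_\nst xy$ of $T$. Here $T'$ is the part of $T$ on the side of $y$ once that atom is deleted, and $\toN_y(\varepsilon)=\varepsilon$. We abbreviate $\toN_x(T)$ to $T_x$.
\end{definition}

\begin{example}\label{ex:tree}
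If $T=Rxu,Ruy,x:\Diamond p,y:\overline{p}$, then
\[
T_x=\Diamond p,\circ\{\circ\{\overline{p}\}\},\qquad
T_u=\bullet\{\Diamond p\},\circ\{\overline{p}\},\qquad
T_y=\bullet\{\bullet\{\Diamond p\}\},\overline{p}.
\]
\end{example}

\begin{lemma}\label{reroot}
Let $T$ be a polytree sequent. For each atom $R_\nst xy$ of $T$ there are $X$ and $Y$ such that $T_x=X,\nst\{Y\}$ and $T_y=\cst\{X\},Y$. Consequently $T_u\equiv T_v$ for all labels $u,v$ of $T$.
\end{lemma}

\begin{proof}
Deleting the atom splits $T$ in two. Let $X$ be $\toN_x$ of the side of $x$, and let $Y$ be $\toN_y$ of the side of $y$. The two equations hold by definition. For the last claim, apply $\res$ once for each edge of the path from $u$ to $v$.
\end{proof}

\section{From Shallow Nested to Labeled Derivations}\label{sec:forward}

We build the labeled derivation from the root upward. The invariant is that the current nested sequent can be found inside the current labeled sequent, where different nodes may share a label and formulae may already have been decomposed.

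\begin{definition}[Covering]\label{def:cover}
The relation \emph{$\Lambda$ covers $X$ at $x$} is defined recursively.
\begin{enumerate}
\item $\Lambda$ covers a nested sequent at $x$ iff it covers each of its top-level members at $x$.
\item $\Lambda$ covers $\nst\{Y\}$ at $x$ iff it covers $Y$ at some $y$ such that $R_\nst xy$ is in $\Lambda$.
\item $\Lambda$ covers a formula $C$ at $x$ iff $x:C$ is in $\Lambda$ or one of the following holds:
\begin{itemize}
\item $C=A\lor B$ and $\Lambda$ covers both $A$ and $B$ at $x$;
\item $C=A\land B$ and $\Lambda$ covers $A$ or $B$ at $x$;
\item $C=\bx{\nst}A$ and $\Lambda$ covers $A$ at some $y$ such that $R_\nst xy$ is in $\Lambda$.
\end{itemize}
\end{enumerate}
\end{definition}

In particular, $\toL_x(X)$ covers $X$ at $x$. A literal or diamond formula $C$ is covered at $x$ only if $x:C$ is in $\Lambda$.

\begin{lemma}\label{persist}
Suppose that $\Lambda$ covers $X$ at $z$.
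(i) Every premise of a labeled inference with conclusion $\Lambda$ covers $X$ at $z$.
(ii) Every sequent containing all atoms and labeled formulae of $\Lambda[x/y]$ covers $X$ at $z[x/y]$.
\end{lemma}

\begin{proof}
Both parts follow by induction along Definition~\ref{def:cover}, which consults $\Lambda$ only for the presence of an atom or a labeled formula. For (ii), the images of these are present by assumption. For (i), a premise retains every atom of $\Lambda$. It also retains every labeled formula except the principal formula of $(\lor)$, $(\land)$, or $\boxr$, and that formula remains covered by clause~(3).
\end{proof}

\begin{theorem}\label{forward}
Let $\GP$ be a set of general path axioms. Every derivation $\der$ of $X$ in $\SKT+\Nest{\GP}$ translates effectively into a derivation of $\toL_x(X)$ in $\LKt+\Lab{\GP}$. Apart from replacement steps, each inference of $\der$ yields at most one inference, by the rule of the same name.
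\end{theorem}

\begin{proof}
By induction on $\der$, we construct a derivation of \emph{any} $\Lambda$ that covers $X$ at some label $x$.

\textbf{Base case.} If $X=Y,p,\overline{p}$, then $\Lambda$ contains $x:p$ and $x:\overline{p}$, so it is an instance of $\id$.

\textbf{Inductive step.} We distinguish cases by the last rule of $\der$. In each case we reach, bottom-up from $\Lambda$, sequents that cover premises of that rule, and the induction hypothesis then applies. By Lemma~\ref{persist}(i), whatever $\Lambda$ covers stays covered on the way.

\emph{Rules $\wk$ and $\ctr$.} The sequent $\Lambda$ already covers the premise at $x$.

\emph{Rule $\res$.} Here $X=\cst\{Y\},Z$, so $\Lambda$ covers $Y$ at some $y$ with $R_\cst xy$ in $\Lambda$. This atom is $R_\nst yx$, so $\Lambda$ covers the premise $Y,\nst\{Z\}$ at $y$.

\emph{Rules $(\lor)$, $(\land)$, and $\boxr$.} Let $C$ be the principal formula. If $x:C$ is not in $\Lambda$, then by clause~(3), $\Lambda$ already covers a premise at $x$. If $x:C$ is in $\Lambda$, apply the labeled rule to it. Each labeled premise covers the corresponding nested premise at $x$.

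\emph{Rule $\diar$.} Here $X=Y,\nst\{Z\},\dia{\nst}A$. Thus $\Lambda$ contains $x:\dia{\nst}A$ and an atom $R_\nst xy$ such that $Z$ is covered at $y$. Apply the labeled rule $\diar$. Its premise $\Lambda,y:A$ covers $Y,\nst\{Z,A\},\dia{\nst}A$ at $x$.

\emph{Rule $\gp$.} Here $X=Y,\Pi\{Z\}$, so $\Lambda$ contains a $\Pi$-walk from $x$ to some $y$ at which $Z$ is covered. Apply the labeled rule $\gp$. If it adds a $\Sigma$-walk from $x$ to $y$, its premise covers $Y,\Sigma\{Z\}$ at $x$. Otherwise $\Sigma=\varepsilon$ and it adds $x=y$. We then add the atoms and labeled formulae of $\Lambda[x/y]$ by replacement, and the result covers $Y,Z$ at $x$ by Lemma~\ref{persist}(ii).

The witnesses for covering are found by inspecting a finite sequent, so the construction is effective. Taking $\Lambda=\toL_x(X)$ proves the theorem.
\end{proof}

\begin{remark}\label{rem:equality}
One may allow replacement only in atoms and labeled literals, alongside rules making equality an equivalence relation (cf.~\cite{Neg05}). The same induction then works under the hypothesis that $X$ is covered by the sequent obtained from $\Lambda$ by identifying equated labels. The equality rules do not affect this hypothesis, and adding $x=y$ settles the case $\Sigma=\varepsilon$ by Lemma~\ref{persist}(ii). Each rule for a connective is applied at whichever label carries its principal formula. Before $\id$, $\diar$, or $\gp$ is applied, replacement in the literals or atoms involved makes the labels match.
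\end{remark}

\section{From Labeled to Shallow Nested Derivations}\label{sec:converse}

Fix a set $P$ of path axioms. In this section $\gives$ refers to the structural rules of $\SKT+\Nest{P}$.

\subsection{Translating Relational Atoms}

\begin{definition}[Closure]
For a set $\Sk$ of atoms, $\Sk^P$ is the least set of atoms that includes $\Sk$ and has the following property: if $\dia{\Pi}A\to\dia{\nst}A$ is in $P$ and $\Sk^P$ contains a $\Pi$-walk from $x$ to $y$, then $R_\nst xy\in\Sk^P$.
\end{definition}

The next lemma says that if $R_\nst xy$ is in the closure of a polytree, then an extra $\nst$-child of $x$ can be merged into $y$.

\begin{lemma}\label{absorb}
Let $T=\Sk,\Gamma$ be a polytree sequent, let $x$ be a label of $T$, and let $R_\nst xy\in\Sk^P$. Then $y$ is a label of $T$, and for every nested sequent $Z$,
\[
T_x,\nst\{Z\}\;\gives\;T_y,Z .
\]
\end{lemma}

\begin{proof}
We use induction on the stage at which the atom enters $\Sk^P$.

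\textbf{Base case.} The atom is in $\Sk$. By Lemma~\ref{reroot}, $T_x=X,\nst\{Y\}$ and $T_y=\cst\{X\},Y$. We can weaken inside a top-level nesting by applying $\res$, $\wk$, and $\res$. Doing so twice and then contracting gives
\[
X,\nst\{Y\},\nst\{Z\}\;\gives\;X,\nst\{Y,Z\},\nst\{Y,Z\}\;\gives\;X,\nst\{Y,Z\}\;\equiv\;\cst\{X\},Y,Z .
\]

\textbf{Inductive step.} The atom was added, either as $R_\nst xy$ or as $R_\cst yx$, on account of a walk made of earlier atoms. Read from $x$ to $y$, this is a $\Pi$-walk through labels $x=x_0,\ldots,x_n=y$, where $\Pi=\nst_1\cdots\nst_n$. Accordingly, $P$ contains $\dia{\Pi}A\to\dia{\nst}A$ or $\dia{\overline{\Pi}}A\to\dia{\cst}A$. In both cases
\[
T_x,\nst\{Z\}\;\gives\;T_x,\Pi\{Z\}.
\]
In the first case this is an instance of $\pth$. In the second, $\pth$ and~\eqref{eq:display} give
\[
T_x,\nst\{Z\}\;\equiv\;Z,\cst\{T_x\}\;\gives\;Z,\overline{\Pi}\{T_x\}\;\equiv\;T_x,\Pi\{Z\}.
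\]
If $n=0$, we are done. Otherwise apply the induction hypothesis to the atoms of the walk in order. It shows that each $x_i$ is a label of $T$ and removes one nesting at a time:
\[
T_{x_0},\nst_1\{\cdots\nst_n\{Z\}\cdots\}\;\gives\;
T_{x_1},\nst_2\{\cdots\nst_n\{Z\}\cdots\}\;\gives\;\cdots\;\gives\;T_{x_n},Z. \qedhere
\]
\end{proof}

\subsection{Translating Derivations}

\begin{theorem}\label{converse}
Let $P$ be a set of path axioms and let $\Lambda$ be a polytree sequent with a label $z$. Every derivation $\der$ of $\Lambda$ in $\LKt+\Lab{P}$ translates effectively into a derivation of $\toN_z(\Lambda)$ in $\SKT+\Nest{P}$. The logical inferences of the two derivations correspond one for one, with the same rules, principal formulae, and tree order.
\end{theorem}

\begin{proof}
We prove the following by induction on $\der$. The theorem is the case $\Sk=\R$.
\begin{quote}
If $\der$ derives $\R,\Gamma$, and $T=\Sk,\Gamma$ is a polytree sequent with $\Sk\subseteq\R\subseteq\Sk^P$, then $\der$ translates into a derivation of $T_z$ for any label $z$ of $T$.
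\end{quote}
By Lemma~\ref{reroot}, it suffices to derive $T_z$ for one label $z$ of our choice. When the last rule is logical, $x$ denotes the label of its principal formula, which is a label of $T$.

\textbf{Base case.} If $\Gamma$ contains $x:p$ and $x:\overline{p}$, then $T_x$ is an instance of $\id$.

\textbf{Inductive step.} We distinguish cases by the last rule of $\der$.

\emph{Rule $\pth$.} Since $\R\subseteq\Sk^P$, the atom added in the premise is also in $\Sk^P$. Apply the induction hypothesis with the same $T$.

\emph{Rules $(\lor)$ and $(\land)$.} Write $T_x=X,C$, where $C$ is the principal formula. With the same $\Sk$, the induction hypothesis gives $X,A,B$ if $C=A\lor B$, and it gives both $X,A$ and $X,B$ if $C=A\land B$. Apply the nested rule of the same name.

\emph{Rule $\boxr$.} Write $T_x=X,\bx{\nst}A$. The premise replaces $x:\bx{\nst}A$ by $R_\nst xy,y:A$, and $y$ is not a label of $T$ because $\Sk\subseteq\R$. The same replacement in $T$ attaches a new leaf, so it yields a polytree sequent $T'$. The two inclusions persist when $R_\nst xy$ is added to both $\Sk$ and $\R$. The induction hypothesis gives $T'_x=X,\nst\{A\}$, and we apply $\boxr$.

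\emph{Rule $\diar$.} Here $x:\dia{\nst}A$ is in $\Gamma$, the atom $R_\nst xy$ is in $\R\subseteq\Sk^P$, and the premise adds $y:A$. By Lemma~\ref{absorb}, $y$ is a label of $T$. Hence $T,y:A$ is a polytree sequent, and the induction hypothesis gives a derivation of $T_y,A$. Since $\dia{\nst}A$ is a top-level formula of $T_x$, we may continue as follows:
\begin{center}
\AxiomC{$T_y,A$}
\RightLabel{$\wk$}
\UnaryInfC{$\cst\{T_x\},T_y,A$}
\RightLabel{$\res$}
\UnaryInfC{$T_x,\nst\{T_y,A\}$}
\RightLabel{$\diar$}
\UnaryInfC{$T_x,\nst\{T_y\}$}
\RightLabel{Lem.~\ref{absorb} with $Z=T_y$}
\doubleLine
\UnaryInfC{$T_y,T_y$}
\RightLabel{$\ctr$}
\UnaryInfC{$T_y$}
\DisplayProof
\end{center}

This completes the induction. Each logical inference has been replaced by one inference of the same name together with structural inferences, and each $\pth$ inference has been skipped. The construction is effective and needs no search. Indeed, starting from $\Sk=\R$, each atom of $\R\setminus\Sk$ that we meet was added by a $\pth$ inference lower in the derivation, and the lowest such inference supplies the axiom and the walk used in Lemma~\ref{absorb}.
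\end{proof}

\begin{example}
Let $P=\{\Diamond\Diamond A\to\Diamond A\}$ and let $T$ be as in Example~\ref{ex:tree}. The upper two sequents of the derivation on the left contain an undirected cycle. The translation of this derivation is on the right.
\begin{center}
\AxiomC{}
\RightLabel{$\id$}
\UnaryInfC{$T,Rxy,y:p$}
\RightLabel{$(\Diamond)$}
\UnaryInfC{$T,Rxy$}
\RightLabel{$\pth$}
\UnaryInfC{$T$}
\DisplayProof
\qquad\qquad
\AxiomC{}
\RightLabel{$\id$}
\UnaryInfC{$T_y,p$}
\RightLabel{$\wk,\res$}
\doubleLine
\UnaryInfC{$T_x,\circ\{T_y,p\}$}
\RightLabel{$(\Diamond)$}
\UnaryInfC{$T_x,\circ\{T_y\}$}
\RightLabel{$\pth$}
\UnaryInfC{$T_x,\circ\{\circ\{T_y\}\}$}
\RightLabel{Lem.~\ref{absorb} for $Rxu$}
\doubleLine
\UnaryInfC{$T_u,\circ\{T_y\}$}
\RightLabel{Lem.~\ref{absorb} for $Ruy$}
\doubleLine
\UnaryInfC{$T_y,T_y$}
\RightLabel{$\ctr$}
\UnaryInfC{$T_y$}
\DisplayProof
\end{center}
\end{example}

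\section{Concluding Remarks}\label{sec:conclusion}

Each translation is a single recursion on the given derivation, and neither modifies a subderivation after constructing it. Neither introduces a logical rule that the input does not use. In particular, derivations without the rules for $\blacksquare$ and $\blacklozenge$ translate into derivations without them, which recovers the corollary on modal fragments in~\cite{CLRT21}.

The converse needs no cut because $\SKT$ can contract arbitrary structures. Read bottom-up, contraction supplies two copies of the sequent. One is rearranged by the path rules until $x$ is adjacent to $y$, while the other receives the formula $A$ and keeps its shape. Propagation rules and deep nested calculi remain valuable for proof search~\cite{GorPosTiu11,TiuIanGor12}, but the translation theorem does not depend on them.

Like the theorem of~\cite{CLRT21}, Theorem~\ref{converse} is limited to path axioms. If $\Sigma$ has length at least two, the rule $\gp$ creates labels outside the polytree on which formulae may later be placed, and Lemma~\ref{absorb} does not apply to them. We also claim no polynomial bound for the converse, since Lemma~\ref{absorb} unfolds the justification of an atom each time that atom is used.

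\end{document}
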